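# On the Ranks Skipped by a Penalty in Weighted Low Rank Approximation of Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta and Li studied low rank approximation with weights on a block of $k$ columns, both with a bound on the rank and with a penalty on it. We ask how far the rank of the penalized solution can jump as the penalty varies. For almost every weight of their type, the longest possible jump is exactly $k$. Every pattern of jumps of length at most $k$ occurs for some such weight. Our main result is a converse valid for every positive weight: up to an absolute constant factor, the longest jump equals the number of rows and columns that must be deleted from the weight to leave a matrix of rank one.

**Key words.** Weighted low rank approximation, rank penalty, regularization path, interlacing

## 1. Introduction

Fix $A\in\mathbb R^{m\times n}$, put $\mu=\min\{m,n\}$, and write ${\rm r}(X)$ for the rank of $X$. Under the bound ${\rm r}(X)\le r$, the distance $\|A-X\|_F$ is minimized by the truncated singular value decomposition $H_r(A)$. A penalty produces the same matrices: $H_r(A)$ minimizes $\|A-X\|_F^2+\tau\,{\rm r}(X)$ whenever $\sigma_{r+1}(A)^2\le\tau\le\sigma_r(A)^2$ (see [6]). As $\tau$ decreases, the penalized solutions therefore pass through every rank from $0$ to ${\rm r}(A)$.

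Golub, Hoffman, and Stewart solved the variant in which the first $k$ columns of $A=(A_1\;\,A_2)$ must be kept.

**Theorem 1.1** ([5]). *Let ${\rm r}(A_1)=k\le r$, and let $P_{A_1}$, $P_{A_1}^\perp$ be the orthogonal projections onto the column space of $A_1$ and its complement. Subject to ${\rm r}(A_1\;\,X_2)\le r$, the distance $\|A_2-X_2\|_F$ is minimized by*
$$X_2=P_{A_1}A_2+H_{r-k}(P^\perp_{A_1}A_2).\tag{1.1}$$

Dutta and Li [3] replaced the requirement on the first block by weights. For a matrix $W$ with positive entries, let $\|E\|_W=\|E\odot W\|_F$, where $\odot$ is the Hadamard product. They considered both
$$\varepsilon_r=\min_{{\rm r}(X)\le r}\|A-X\|_W^2\tag{1.2}$$
and, for an unknown rank,
$$\min_X\left\{\|A-X\|_W^2+\tau\,{\rm r}(X)\right\},\qquad\tau>0.\tag{1.3}$$
Their main case is $W=(W_1\;\,\mathbf 1)$, where $W_1$ has $k$ columns and $\mathbf 1$ is a matrix of ones. Suppose that the nonzero singular values $\sigma_j$ of $P^\perp_{A_1}A_2$ are distinct and that $\sigma_{j+1}^2<\tau<\sigma_j^2$. By [3, Theorem 2.4], as the entries of $W_1$ tend to infinity, the solutions of (1.3) converge to the solution in Theorem 1.1 with $r=k+j$. In this limit the penalty again raises the rank one unit at a time.

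For finite weights this can fail, already for $3\times3$ matrices (Example 4.1). We ask: *how many consecutive ranks can (1.3) miss, and which property of $W$ decides this?*

The answer is the size of the weighted block. With $k$ weighted columns the rank jumps by at most $k$, and this is sharp for almost every $W_1$. Conversely, suppose that a weight never allows a jump longer than $k$. Then, after scaling its rows and columns, it equals $1$ outside $O(k)$ of them. So the block structure of [3], with rows allowed as well as columns, is the only possible reason for short jumps.

The closest earlier results concern other losses. For unweighted approximation and reduced rank regression, the penalized path is known in closed form [1, 6]. For least squares with an $\ell_0$ penalty on a vector, Nikolova [7] and Soussen, Idier, Duan, and Brie [10] observed that sparsity levels can be missed. They described the levels reached in terms of the optimal errors, and Lemma 3.1 below is that description in our setting.

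For the weighted problem these errors are NP-hard to compute [4]. Approximation algorithms exploit a small rank of $W$ or a small number of distinct columns [9, 13], but neither parameter bounds the jumps (Remark 2.3). We know of no earlier bound on the jumps of (1.3).

Section 2 states the results, and Section 3 proves them. Section 4 gives two small examples. The results concern the worst case over $A$, and the best constant in the main theorem remains open.

## 2. Jumps of the rank as $\tau$ varies

Call an integer *selected* if it is the rank of a solution of (1.3) for some $\tau>0$. The ranks $0$ and ${\rm r}(A)$ are always selected. Let $J(W)$ be the largest difference between two consecutive selected ranks, over all $A\neq0$.

A *line* is a row or a column. Let $d(W)$ be the least number of lines whose deletion from $W$ leaves a matrix of rank at most one. Positive scalings of the lines of $W$ can be absorbed into $A$ and $X$, so they change neither $J(W)$ nor $d(W)$. In particular, $J(W)=1$ when ${\rm r}(W)=1$. Our main result covers all other weights.

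**Theorem 2.1.** *For all $m,n$ and every positive $W\in\mathbb R^{m\times n}$ with ${\rm r}(W)\ge2$,*
$$\frac{d(W)}{148}\le J(W)\le d(W).$$

The block weights of [3] have $d(W)\le k$. For most of them we can find $J(W)$ exactly.

**Theorem 2.2.** *Let $2\le k<\mu$ and $W=(W_1\;\,\mathbf 1)$ with positive $W_1\in\mathbb R^{m\times k}$.*

*(i) For all $W_1$ outside an algebraic hypersurface, $J(W)=k$. Moreover, for each such $W_1$ and each $0\le\rho<\mu-k$, there is a nonempty open set of matrices $A$ for which $\rho$ and $\rho+k$ are consecutive selected ranks.*

*(ii) If $\mu\ge2k+2$, then $J(W)=k$ whenever no column of $W_1$ contains a repeated entry.*

**Remark 2.3.** In (ii) the columns of $W_1$ may all be equal. Thus weights of rank two with only two distinct columns allow arbitrarily long jumps. Also, after row scaling, every $n\times n$ weight has the block form with $k=n-1$. So for almost every square weight of order $n\ge3$, the rank can jump from $0$ to $n-1$.

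Next we determine all sets of selected ranks that $k$ weighted columns can produce.

**Theorem 2.4.** *Let $1\le k<\mu$. Integers $0=r_0<r_1<\dots<r_\ell\le\mu$ form the set of selected ranks for some $A$ and some $W=(W_1\;\,\mathbf 1)$ with $W_1\in\mathbb R^{m\times k}$ if and only if $r_i-r_{i-1}\le k$ for all $i$. The weight can be chosen to differ from $\mathbf 1$ in only $k$ entries.*

Finally, a jump of full length can persist throughout the limit studied in [3], when $P^\perp_{A_1}A_2$ has a repeated singular value.

**Theorem 2.5.** *Let $k\ge2$ and $\mu\ge2k+1$. There are fixed matrices $A=(A_1\;\,A_2)$ and $W_1$, with ${\rm r}(A_1)=k$, such that $k$ and $2k$ are consecutive selected ranks for the weight $(\lambda W_1\;\,\mathbf 1)$ for all sufficiently large $\lambda$.*

## 3. Proofs of the theorems in Section 2

Put $\Omega_{ij}=W_{ij}^2$ and $V_{ij}=W_{ij}^{-2}$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\langle\cdot,\cdot\rangle_W$ for the weighted one. The submatrix of $V$ on rows $R$ and columns $C$ is $V[R,C]$. Submatrices are *disjoint* if they share no line.

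If $A$ vanishes outside a submatrix, then setting $X$ to zero there increases neither its rank nor its error. So any example for a submatrix of $W$ extends to $W$ by padding with zeros.

For $q\ge p+2$, call $[p,q]$ a *gap* of the sequence $(\varepsilon_r)$ if
$$\varepsilon_r>\frac{(q-r)\varepsilon_p+(r-p)\varepsilon_q}{q-p}\qquad\text{for all }p<r<q.$$
Each $\varepsilon_r$ is continuous in $A$, so a gap persists under small changes of $A$.

**Lemma 3.1** (cf. [7, 10]). *If $[p,q]$ is a gap, then no rank strictly between $p$ and $q$ is selected, and $J(W)\ge q-p$. If $p$ and $q\ge p+2$ are consecutive selected ranks, then $[p,q]$ is a gap.*

*Proof.* The ranks of the solutions of (1.3) are the minimizers of $\varepsilon_r+\tau r$, and they do not exceed ${\rm r}(A)$. Consider the lower boundary of the convex hull of the points $(r,\varepsilon_r)$, $0\le r\le{\rm r}(A)$. All its edges have negative slope, since only the last point has $\varepsilon_r=0$. Hence $r$ is selected exactly when $(r,\varepsilon_r)$ lies on this boundary. A gap $[p,q]$ has $\varepsilon_{q-1}>0$, and so $q\le{\rm r}(A)$. Both assertions follow. $\square$

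The upper bound comes from an interlacing property. The auxiliary matrix in its proof is related to the filled-in matrix of the EM method of Srebro and Jaakkola [11].

**Lemma 3.2.** *Suppose that $W$ equals $1$ on the submatrix left by deleting $k$ lines, and let $A_0$ be the corresponding submatrix of $A$. Then, for $1\le r\le\mu$,*
$$\sigma_r(A_0)^2\le\varepsilon_{r-1}-\varepsilon_r\le\sigma_{r-k}(A_0)^2,$$
*where $\sigma_j(A_0)=\infty$ for $j\le0$ and $\sigma_j(A_0)=0$ for $j>{\rm r}(A_0)$.*

*Proof.* Scale the deleted lines so that all weights outside the submatrix are less than $1$. For $0<\omega<1$,
$$\omega(a-x)^2=\min_b\Big\{\frac{\omega}{1-\omega}(a-b)^2+(b-x)^2\Big\}.$$
Apply this to each entry outside the submatrix, and minimize over $X$ first. We obtain
$$\varepsilon_r=\min_B\Big\{\psi(B)+\sum_{i>r}\sigma_i(B)^2\Big\},$$
where $B$ agrees with $A$ on the submatrix and the coercive function $\psi$ does not depend on $r$. Let $B_r$ be a minimizer. Using $B_{r-1}$ at rank $r$, and $B_r$ at rank $r-1$, gives
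$$\sigma_r(B_{r-1})^2\le\varepsilon_{r-1}-\varepsilon_r\le\sigma_r(B_r)^2.$$
By the interlacing inequalities for submatrices [12], every admissible $B$ satisfies $\sigma_r(A_0)\le\sigma_r(B)\le\sigma_{r-k}(A_0)$. $\square$

We now prepare the lower bound. The next lemma shows that very large singular values of $A$ let us pass to a quotient of the weighted norm.

**Lemma 3.3.** *Let $\rho\ge0$ and $\rho+\ell\le\mu$. Let $S\in\mathbb R^{m\times\ell}$ and $T\in\mathbb R^{n\times\ell}$ have rank $\ell$ and at most $\rho+\ell$ nonzero rows each. On $\mathbb R^{\ell\times\ell}$ define*
$$\mathcal V(G,H)=\sum_{i,j}V_{ij}(SGT^T)_{ij}(SHT^T)_{ij},\qquad |B|^2=\max_G\{2\langle G,B\rangle-\mathcal V(G,G)\}.\tag{3.1}$$
*If, for some $B$, the sequence $\varepsilon'_r=\min_{{\rm r}(Y)\le r}|B-Y|^2$ has the gap $[0,K]$, then $[\rho,\rho+K]$ is a gap of $(\varepsilon_r)$ for some $A$.*

*Proof.* By padding, we may assume $m=n=\rho+\ell$. The map $E\mapsto S^TET$ is onto and has adjoint $G\mapsto SGT^T$. Least squares duality therefore gives
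$$|B|=\min\{\|E\|_W:\ S^TET=B\}.$$
Complete $S,T$ to nonsingular matrices $\hat S=(S_0\;\,S)$ and $\hat T=(T_0\;\,T)$. Define $A_z$ by $\hat S^TA_z\hat T={\rm diag}(zI_\rho,B)$, and let $E_{ab}$ be the blocks of $\hat S^TE\hat T$. For bounded $E$ and large $z$,
$${\rm r}(A_z-E)=\rho+{\rm r}\big(B-E_{22}-E_{21}(zI-E_{11})^{-1}E_{12}\big).\tag{3.2}$$

Take $E$ with ${\rm r}(B-E_{22})\le r$ and $\|E\|_W^2=\varepsilon_r'$. After changing $E_{22}$ by $O(1/z)$, the rank in (3.2) is at most $\rho+r$. Hence $\limsup_{z\to\infty}\varepsilon_{\rho+r}(A_z)\le\varepsilon'_r$.

The optimal residuals are therefore bounded. By (3.2), each of their accumulation points satisfies ${\rm r}(B-E_{22})\le r$, and so $\|E\|_W^2\ge\varepsilon'_r$. Thus $\varepsilon_{\rho+r}(A_z)\to\varepsilon_r'$, and any large $z$ will do. $\square$

We also use the scaling given by duality for the assignment problem (see [8]).

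**Lemma 3.4.** *Let $M$ be a positive square matrix for which the identity maximizes $\prod_sM_{s\pi(s)}$ over all permutations $\pi$. Its lines can be scaled so that the diagonal entries are $1$, all entries are at most $1$, and the entries used by no maximizing permutation are less than $1$.*

*Proof.* Multiply the unused entries by a factor slightly greater than $1$. The identity remains optimal for the resulting matrix $M'$. Linear programming duality gives $a_s,b_q$ with $\log M'_{sq}\le a_s+b_q$ and equality for $s=q$. Scale by $e^{-a_s}$ and $e^{-b_q}$. $\square$

We give two constructions of long gaps. Both start from a diagonal matrix with $\varepsilon_r$ affine in $r$. They then couple its rank one components so that it is best to keep all of them or none.

**Lemma 3.5.** *Let $W$ be square of order $k+1\ge3$. Suppose that a unique permutation of $\{1,\dots,k\}$ maximizes $\prod_{t\le k}V_{t\pi(t)}$, and that all $3\times3$ minors of $\Omega$ are nonzero. Then $[0,k]$ is a gap for some $A$.*

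*Proof.* Write $*$ for the index $k+1$, and let $s,t$ range over $\{1,\dots,k\}$. Permute the first $k$ columns, apply Lemma 3.4, and scale the last row and column. We may then assume that $\Omega_{tt}=1$ and that all other entries of $\Omega$ exceed $1$.

For $s\ne t$, let $\kappa_{st}\neq0$ be the principal minor of $\Omega$ on $\{s,t,*\}$ divided by the one on $\{s,t\}$. The latter is $1-\Omega_{st}\Omega_{ts}\ne0$. Put $x_t=-{\rm sign}\,\kappa_{1t}$ for $t\ge2$, and $c_{st}=x_sx_t\kappa_{st}$. Choose $x_1>0$ so large that
$$c(\Lambda):=\sum_{s\in\Lambda,\ t\notin\Lambda}c_{st}<0\qquad\text{for }\emptyset\ne\Lambda\subsetneq\{1,\dots,k\}.\tag{3.3}$$
This is possible because every such $\Lambda$ separates $1$ from another index.

Let $\alpha_{st}=\alpha_{ts}$ and $\beta_{st}=\beta_{ts}$ be the vectors supported on $\{s,t,*\}$, with last entries $x_sx_t$ and $1$ respectively, for which $\Omega^T\alpha_{st}$ and $\Omega\beta_{st}$ vanish in positions $s$ and $t$. Then $(\Omega\beta_{st})_*=\kappa_{st}$, so $\alpha_{st}^T\Omega\beta_{st}=c_{st}$. For small $\delta\ge0$, put
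$$u_t=e_t+\delta x_te_*+\delta^2\sum_{s\ne t}(\alpha_{st})_se_s,\qquad v_t=e_t+\delta e_*+\delta^2\sum_{s\ne t}(\beta_{st})_se_s.$$
For $s\neq t$ we have $u_s\odot u_t=\delta^2\alpha_{st}+O(\delta^4)$ and $v_s\odot v_t=\delta^2\beta_{st}+O(\delta^4)$.

Let $Z_t=(1+O(\delta^2))u_tv_t^T$ be normalized by $\|Z_t\|_W^2=1-\delta^4\sum_{s\ne t}c_{st}$. Set $A=\sum_tZ_t$ and $X_\Lambda=\sum_{t\in\Lambda}Z_t$. Since $\langle Z_s,Z_t\rangle_W=\delta^4c_{st}+O(\delta^6)$ for $s\ne t$,
$$\|A-X_\Lambda\|_W^2=k-|\Lambda|-\delta^4c(\Lambda)+O(\delta^6).\tag{3.4}$$
In particular, $\varepsilon_0=k+O(\delta^6)$. Also $\varepsilon_k=0$.

Each $X_\Lambda$ is nearly stationary. Indeed, for $s\ne t$,
$$u_t\odot\Omega(v_s\odot v_t)=O(\delta^3),\qquad v_t\odot\Omega^T(u_s\odot u_t)=O(\delta^3).$$
So $\langle Z_t,wv_s^T\rangle_W$ and $\langle Z_t,u_sw^T\rangle_W$ are $O(\delta^3\|w\|)$. The matrices $wv_s^T$ and $u_sw^T$ with $s\in\Lambda$ span the tangent space at $X_\Lambda$ to the manifold of matrices of rank $|\Lambda|$. Hence the gradient of the objective on this manifold is $O(\delta^3)$ at $X_\Lambda$.

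It remains to compare with all matrices of rank at most $r$, for $0<r<k$. At $\delta=0$ we have $A={\rm diag}(1,\dots,1,0)$ and
$$\|A-X\|_W^2\ge\|A-X\|_F^2\ge k-r.$$
Equality forces $X$ to be diagonal, so the minimizers are exactly the $X_\Lambda$ with $|\Lambda|=r$. Near one of them, order $\Lambda$ first, write $A={\rm diag}(I_r,D)$, and use the chart
$$X=\begin{pmatrix}I+F_1&F_2\\F_3&F_3(I+F_1)^{-1}F_2\end{pmatrix}.$$
The quadratic part of the objective is $\sum_i\|F_i\|_W^2-2\,{\rm tr}(DF_3F_2)$, where each block carries its own weights. It is positive definite, because the weights on $F_2$ and $F_3$ exceed $1$.

For small $\delta$, the objective is thus uniformly strongly convex on a fixed ball in each chart. By compactness, all global minimizers lie in these balls. The gradient estimate now gives
$$\varepsilon_r=\min_{|\Lambda|=r}\|A-X_\Lambda\|_W^2+O(\delta^6).$$
By (3.3) and (3.4), $[0,k]$ is a gap for small $\delta>0$. $\square$

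The hypotheses of Lemma 3.5 can be created by merging lines.

**Lemma 3.6.** *Let $R_1,\dots,R_\ell$ be disjoint nonempty sets of rows and $C_1,\dots,C_\ell$ disjoint nonempty sets of columns, with at most $\mu$ rows and $\mu$ columns in all. If ${\rm r}(V[R_a,C_b])\ge2$ for all $a\le\ell$ and $b<\ell$, then $J(W)\ge\ell-1$.*

*Proof.* We may assume $\ell\ge3$. Let column $a$ of $S$ have entries $\sqrt{x_i}$ on $R_a$, and column $b$ of $T$ entries $\sqrt{y_j}$ on $C_b$, with zeros elsewhere and $x_i,y_j>0$. The norm in (3.1) is then a weighted norm with squared weights $1/V'_{ab}$, where
$$V'_{ab}=\sum_{i\in R_a,\ j\in C_b}x_iV_{ij}y_j.$$
For $b<\ell$ this is a bilinear form of rank at least two, hence an irreducible polynomial. It divides no other entry of $V'$, since no other entry involves both sets of variables. So the products $\prod_{a<\ell}V'_{a\pi(a)}$ are distinct polynomials for distinct permutations of $\{1,\dots,\ell-1\}$.

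Every minor of $(1/V'_{ab})$ is a nonzero rational function, by induction on its order. Indeed, a minor of order at least two contains a position $(a,b)$ with $b<\ell$. The cofactor of that position is a nonzero function of other variables, so the minor has a pole along $V'_{ab}=0$.

For generic positive $x,y$, Lemma 3.5 therefore applies with $k=\ell-1$. Lemmas 3.3 and 3.1 finish the proof. $\square$

Merging alone cannot prove Theorem 2.1. If $W-\mathbf 1$ is diagonal with $d$ nonzero entries, Lemma 3.6 requires $\ell(\ell-1)\le d$. The next lemma is the key step: it lengthens a gap by one using only a constant number of new lines.

**Lemma 3.7.** *If $V$ has $2K-1$ disjoint nonsingular $7\times7$ submatrices, then $J(W)\ge K$.*

*Proof.* We may assume $K\ge2$. In this proof, $xy$ is the Hadamard product of two vectors, $x^2=xx$, and $[x,y]=x^TVy$. For $S=(u_1\cdots u_K)$ and $T=(v_1\cdots v_K)$, the form in (3.1) is
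$$\mathcal V(G,H)=\sum_{s,s',q,q'}[u_su_{s'},v_qv_{q'}]\,G_{sq}H_{s'q'}.\tag{3.5}$$
For an orthogonal projection $Q$ of order $K$, put $f(Q)={\rm tr}\,Q-\mathcal V(Q,Q)$.

*Step 1: a criterion.* It suffices to arrange that $f(I)=0$ and that $f(Q)>0$ for $Q\ne0,I$. To see this, define $B$ by $\langle G,B\rangle=\mathcal V(G,I)$ for all $G$. Then $\varepsilon'_0=|B|^2=K$ and $\varepsilon_K'=0$. If ${\rm r}(Y)\le r$, choose $Q$ of rank $r$ with $QY=Y$. Taking $G=I-Q$ in (3.1) gives
$$|B-Y|^2\ge2\mathcal V(G,I)-\mathcal V(G,G)=\mathcal V(I,I)-\mathcal V(Q,Q)=K-r+f(Q).$$
So $[0,K]$ is a gap of $(\varepsilon'_r)$. Our $S$ and $T$ will have rank $K$ and be supported on the lines of the given submatrices. Since $7(2K-1)\le\mu$, Lemma 3.3 then applies with $\rho=\mu-K$.

*Step 2: the induction and its start.* Let ${\rm tr}_p$ denote the sum of the first $p$ diagonal entries. For $p=1,\dots,K$ we construct $S,T$, supported on the lines of $K+p-1$ of the submatrices, with the following properties.

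(a) For $s\neq s'$, both $u_su_{s'}$ and $v_sv_{s'}$ vanish unless $s,s'\le p$ and $|s-s'|=1$.

(b) For $s,q>p$, the numbers $V'_{sq}=[u_s^2,v_q^2]$ satisfy $V'_{sq}\le1=V'_{ss}$.

(c) $f(I)=0$, and there is $c>0$ with $f(Q)\ge c\min\{{\rm tr}_pQ,\ {\rm tr}_p(I-Q)\}$ for all $Q$.

For $p=K$, property (c) gives the criterion of Step 1.

To start, take $K$ of the submatrices. In the $q$th, choose a nonsingular $2\times2$ submatrix and one further row $i_q$. Let $v_q$ be positive on the two chosen columns. Let $u_1$ be positive on the $2K$ rows of all the chosen $2\times2$ submatrices, and let $u_q=e_{i_q}$ for $q\ge2$. All unspecified entries are zero.

As $v_q$ varies, the restriction of $Vv_q^2$ to the support of $u_1$ fills an open subset of a plane. So we can make these $K$ restrictions pairwise nonproportional. The product $\prod_sV'_{s\pi(s)}$ is $[u_1^2,v_{\pi(1)}^2]$ times a positive number independent of $u_1$. For generic $u_1$, all maximizing permutations therefore have the same value $\pi(1)$.

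Renumber the $v_q$ so that the identity is a maximizer, and rescale the vectors by Lemma 3.4. Then $V'_{sq}\le1=V'_{ss}$ for all $s,q$, and $V'_{1q}<1$ for $q>1$. Since the supports are disjoint, for some $c_1>0$,
$$f(Q)=\sum_{s,q}(1-V'_{sq})Q_{sq}^2\ge c_1\sum_{q>1}Q_{1q}^2=c_1Q_{11}(1-Q_{11}).$$
This proves (a)–(c) for $p=1$. Later steps only rescale the vectors on the lines used here, so $S$ and $T$ keep rank $K$.

*Step 3: the new vectors.* Assume (a)–(c) for some $p<K$, and put $t=p+1$. Take an unused submatrix $V[R,C]$. For $x,y$ positive on $R,C$ respectively and zero elsewhere, define
$$\phi_q=[x^2,v_q^2]+[u_q^2,y^2],\qquad q>p.$$
Choose $x,y$ generically. Then $\phi_q=\phi_{q'}$ holds only if $Vv_q^2=Vv_{q'}^2$ on $R$ and $V^Tu_q^2=V^Tu_{q'}^2$ on $C$. Renumber the pairs $(u_q,v_q)$, $q>p$, so that $\phi_t$ is the largest of these numbers.

A bilinear form of rank $7$ remains nonzero after three linear conditions are imposed on each argument. So there are $\alpha,\beta$, supported on $R,C$, with $[\alpha,\beta]=1$ and
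$$[\alpha,v_p^2]=[\alpha,v_pv_{p-1}]=[\alpha,v_t^2]=0,\qquad[u_p^2,\beta]=[u_pu_{p-1},\beta]=[u_t^2,\beta]=0.$$
Here $u_0=v_0=0$. By (a) and the choice of $x,y$, it follows that
$$[\alpha,v_pv_q]=[u_pu_q,\beta]=0\qquad\text{if }q\le p,\tag{3.6}$$
$$[\alpha,v_q^2]=[u_q^2,\beta]=0\qquad\text{if }q>p\text{ and }\phi_q=\phi_t.\tag{3.7}$$

Write $\alpha=ax$ and $\beta=by$, with $a,b$ supported on $R,C$. For small $\delta>0$ and $\eta=\delta^2$, set
$$\begin{aligned}
\tilde u_p&=\gamma(u_p+\delta a),&\tilde v_p&=v_p+\delta b,\\
\tilde u_t&=\sqrt{1-\eta^2(\phi_t+\delta^2)}\;u_t+\eta x,\qquad&\tilde v_t&=v_t+\eta y.
\end{aligned}$$
Also put $\tilde u_s=\gamma u_s$ for $s<p$, and leave all other vectors unchanged.

The new value $\tilde{\mathcal V}(I,I)$ is a quadratic polynomial in $\gamma$. As $\delta\to0$, its coefficients tend to those of $p\gamma^2+K-p$. We can therefore choose $\gamma=1+o(1)$ with $\tilde f(I)=0$. Properties (a) and (b) hold with $t$ in place of $p$.

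*Step 4: the estimate in (c).* Given $Q$, choose $(P,g)=(Q,0)$ or $(P,g)=(I-Q,1)$, whichever has the smaller ${\rm tr}_pP$. Since $f(I)=0$,
$$f(Q)=(1-2g)\,{\rm tr}\,P-\mathcal V(P-2gI,P).\tag{3.8}$$
The same identity holds for $\tilde f$ and $\tilde{\mathcal V}$. Define the nonnegative numbers
$$\theta=\sqrt{{\rm tr}_pP},\qquad w=\sqrt{P_{tt}},\qquad\nu=\sum_{s,q>p}(1-V'_{sq})P_{sq}^2,\qquad h=\sum_{q>t}(\phi_t-\phi_q)P_{tq}^2.$$
We use $|P_{sq}|\le\sqrt{P_{ss}P_{qq}}$ and $\sum_qP_{sq}^2=P_{ss}$ throughout. By (a), (b), and (3.8), $f(Q)=\nu+O(\theta^2)$. By (c), $f(Q)\ge c\theta^2$. Hence
$$\theta^2+\nu=O(f(Q)).\tag{3.9}$$

Call a term *negligible* if it is
$$o(1)\,\big(\theta^2+\nu+\eta^2h+\delta^2\eta^2w^2\big)$$
as $\delta\to0$, uniformly in $Q$. Terms of size $o(\delta\eta)\theta w$ and $o(\eta)\theta\sqrt h$ are negligible. We claim that
$$(\tilde{\mathcal V}-\mathcal V)(P-2gI,P)=-\eta^2h-\delta^2\eta^2w^2+\text{negligible terms}.\tag{3.10}$$

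Expand the left side by (3.5). Only three types of index pairs contribute. A pair has type I if both indices are at most $p$, type II if it is $\{p,t\}$, and type III if both indices equal the same $q\ge t$. Every coefficient changes by $o(1)$, and
$$\tilde u_p\tilde u_t=\gamma\delta\eta\,\alpha,\qquad\tilde v_p\tilde v_t=\delta\eta\,\beta.$$
We sort the terms by the types of $(s,s')$ and $(q,q')$. Interchanging the two types gives the same estimates.

- **Types (I, I) and (I, III).** Each monomial $(P-2gI)_{sq}P_{s'q'}$ is $O(\theta^2)$, so these terms are negligible.

- **Type (II, I).** Up to $O(\theta^2)$, the only monomials are $-2gP_{tq'}=O(\theta w)$, which occur for $s=q=p$. By (3.6) their coefficients are $O(\delta^3\eta)$. These terms are negligible.

- **Type (II, III).** For $q=t$, the monomials are $O(\theta w)$ and, by (3.7), the coefficient is $O(\delta\eta^3)$. For $q>t$, the coefficient vanishes if $\phi_q=\phi_t$. Otherwise the term is $O(\delta\eta\,\theta|P_{tq}|)=O(\delta\eta\,\theta\sqrt h)$. All are negligible.

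- **Type (II, II).** The coefficient is $\gamma\delta^2\eta^2$. The monomials sum to
$$(P_{pp}-2g)P_{tt}+(P_{tt}-2g)P_{pp}+2P_{pt}^2=-2gw^2+O(\theta^2).$$
Up to negligible terms, the contribution is $-2g\delta^2\eta^2w^2$.

- **Type (III, III).** Only coefficients involving $t$ change. The coefficient of $(P_{tt}-2g)P_{tt}$ changes by $-\delta^2\eta^2+O(\eta^4)$, and $\eta^4=o(\delta^2\eta^2)$. For $q>t$, the total coefficient of $P_{tq}^2$ changes by
$$\eta^2\big(\phi_q-(\phi_t+\delta^2)V'_{tq}\big)=-\eta^2(\phi_t-\phi_q)-\delta^2\eta^2+O(\eta^2)(1-V'_{tq}).$$
Also $\sum_{q\ge t}P_{tq}^2=w^2+O(\theta^2)$. Up to negligible terms, the contribution is $-\eta^2h-\delta^2\eta^2w^2+2g\delta^2\eta^2w^2$.

The terms containing $g$ in the last two cases cancel, which proves (3.10). By (3.8)–(3.10), for a sufficiently small fixed $\delta$ there is $\tilde c>0$ with
$$\tilde f(Q)\ge\tfrac12\big(f(Q)+\eta^2h+\delta^2\eta^2w^2\big)\ge\tilde c\,(\theta^2+w^2)=\tilde c\;{\rm tr}_tP.$$
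This gives (c) for $t$ and completes the induction. $\square$

*Proof of Theorem 2.1.* For the upper bound, let $k=d(W)\ge1$, and scale the remaining rank one submatrix to $\mathbf 1$. Let $p$ and $q\ge p+2$ be consecutive selected ranks. Since $[p,q]$ is a gap, its first decrement is smaller than its last. Lemma 3.2 gives
$$\sigma_{p+1}(A_0)^2\le\varepsilon_p-\varepsilon_{p+1}<\varepsilon_{q-1}-\varepsilon_q\le\sigma_{q-k}(A_0)^2.$$
Hence $q-k<p+1$, that is, $q-p\le k$.

For the lower bound, write $J=J(W)$. Choose a maximal family of disjoint nonsingular $7\times7$ submatrices of $V$. By Lemma 3.7 it has at most $2J$ members. Deleting their at most $28J$ lines leaves a matrix $\hat V$ of rank at most $6$.

In $\hat V$, choose a maximal family of disjoint nonsingular $2\times2$ submatrices, which we call blocks. The *span* of a set of blocks is the span of the rows of $\hat V$ passing through them. Form a group by taking blocks one at a time, each enlarging the span, until the group has the same span as all available blocks. Remove this group and repeat until no block is left.

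A group whose span has dimension $j$ has at most $j-1$ blocks, and $2\le j\le6$. The spans of successive groups are nested, so groups of equal dimension have equal spans. Suppose that $\ell$ groups have dimension $j$, with row sets $R_a$ and column sets $C_a$. Then
$${\rm r}(V[R_a,C_b])={\rm r}(V[R_b,C_b])\ge2\qquad\text{for all }a,b.$$
These groups use equally many rows and columns, hence at most $\mu$ of each. Lemma 3.6 gives $\ell\le J+1$.

There are thus at most $(1+2+3+4+5)(J+1)$ blocks. Deleting their lines leaves no nonsingular $2\times2$ submatrix of $V$, and hence none of $W$. Therefore
$$d(W)\le28J+60(J+1)\le148J.\qquad\square$$

*Proof of Theorem 2.2.* Theorem 2.1 gives $J(W)\le k$.

(i) Consider the leading submatrix of order $k+1$. Its first $k$ columns have independent variable entries, and its last column consists of ones. The $3\times3$ minors of $\Omega$ on this submatrix are nonzero polynomials in $W_1$. So are the differences of the products $\prod_{t\le k}W_{t\pi(t)}$ for distinct $\pi$. Outside their zero sets, Lemma 3.5 applies.

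Lemma 3.3, with $S,T$ consisting of the first $k+1$ coordinate vectors, now gives the gap $[\rho,\rho+k]$. It persists on an open set of matrices $A$. Both endpoints are selected, because $J(W)\le k$.

(ii) Apply Lemma 3.6 with $R_a=\{2a-1,2a\}$ for $a\le k+1$, $C_b=\{b,k+b\}$ for $b\le k$, and $C_{k+1}=\{2k+1\}$. $\square$

The remaining proofs use a standard form of Danskin's theorem [2]. Let $\Phi_z=\Phi_0+z\Phi_1+o(z)$ uniformly on a compact set as $z\downarrow0$, with all functions continuous. Then
$$\min\Phi_z=\min\Phi_0+z\min_{\arg\min\Phi_0}\Phi_1+o(z).\tag{3.11}$$

They also use the following observation. Let $p_1,\dots,p_k$ be spanning vectors with all inner products $p_s^Tp_t$ nonzero, and let $U$ be symmetric and orthogonal. Then
$$\sum_t(p_t^TUp_t)^2\le\sum_t\|p_t\|^4,\qquad\text{with equality exactly when }U=\pm I.\tag{3.12}$$
Indeed, equality makes each $p_t$ an eigenvector of $U$, and nonorthogonal eigenvectors have the same eigenvalue.

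*Proof of Theorem 2.4.* Necessity follows from Theorem 2.1. For sufficiency, assume $m=n=\mu$ and put $k_i=r_i-r_{i-1}$.

Choose an orthogonal matrix $(O_1\cdots O_\ell\;\,O')$, where $O_i$ has $k_i$ columns. We require the first $k$ rows $p_{i1}^T,\dots,p_{ik}^T$ of each $O_i$ to satisfy the hypotheses of (3.12) in $\mathbb R^{k_i}$. Since $1\le k_i\le k<\mu$, each requirement follows from the nonvanishing of a polynomial that is not identically zero on $SO(\mu)$. This is a connected analytic manifold, so the requirements can be met together.

Fix $\sigma_1>\dots>\sigma_\ell>0$ and define
$$D_i=\frac{\sigma_i}2O_iO_i^T+\sum_{j>i}\sigma_jO_jO_j^T,\qquad M_i=\sum_{t\le k}(D_i)_{tt}\,p_{it}p_{it}^T.$$
For small $z\ge0$, take
$$A=\sum_iO_i(\sigma_iI+zM_i)O_i^T,\qquad W_{tt}^2=1-z\quad(t\le k),$$
with all other weights equal to $1$.

Let $r_{i-1}\le r\le r_i$. At $z=0$, the error $\varepsilon_r$ is affine on this range. The optimal residuals are
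$$E=D_i+\frac{\sigma_i}2O_iUO_i^T,$$
where $U$ is symmetric and orthogonal and has the eigenvalue $1$ with multiplicity $r_i-r$. At such a residual, the coefficient of $z$ in the objective is
$$2\Big\langle E,\sum_jO_jM_jO_j^T\Big\rangle-\sum_{t\le k}E_{tt}^2=c_i-\frac{\sigma_i^2}4\sum_{t\le k}(p_{it}^TUp_{it})^2.$$
Here $c_i$ does not depend on $r$ or $U$, because the terms linear in $U$ cancel by the choice of $M_i$.

By (3.11) and (3.12), $[r_{i-1},r_i]$ is a gap for small $z>0$ whenever $k_i\ge2$. At $z=0$, each $r_i$ is the unique minimizer of $\varepsilon_r+\tau r$ for a suitable $\tau$, and this persists for small $z$. No rank above $r_\ell={\rm r}(A)$ is selected. $\square$

*Proof of Theorem 2.5.* Assume $m=n=2k+1$. As above, choose an orthogonal matrix $(O_1\;\,\xi\;\,A_1)$ with blocks of $k$, $1$, and $k$ columns. We require that the first $k$ rows $p_t^T$ of $O_1$ satisfy the hypotheses of (3.12), and that $\xi_t\ne0$ for $t\le k$. Let $L\in\mathbb R^{k\times(k+1)}$ have rows $(p_t^T,\,-\|p_t\|^2/\xi_t)$, and put
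$$B=(2O_1\;\,\xi),\qquad A_2=A_1L+B.$$

Let $k\le r\le2k$ and $z=\lambda^{-2}$, and write $X_1=A_1+zF$. Comparison with $(A_1\;\,0)$ shows that an optimal $X_1$ tends to $A_1$, so it has rank $k$ for small $z$. By Theorem 1.1, $\varepsilon_r$ is then the minimum of
$$z\|F\|_{W_1}^2+\|P^\perp_{X_1}A_2-Y\|_F^2$$
over $X_1$ near $A_1$ and ${\rm r}(Y)\le r-k$. The minimum of the second term over $Y$ is Lipschitz in $X_1$ near $A_1$. Comparison with $F=0$ therefore shows that an optimal $F$ stays bounded. For bounded $F$,
$$P^\perp_{X_1}A_2=B-z\big(P^\perp_{A_1}FL+A_1F^TB\big)+O(z^2).$$

At $z=0$ the optimal residuals $B-Y$ are $E=(O_1(I+U)\;\,\xi)$, where $U$ is symmetric and orthogonal and has the eigenvalue $1$ with multiplicity $2k-r$. They satisfy $A_1^TE=0$. So (3.11) gives
$$\begin{aligned}
\varepsilon_r&=4(2k-r)+1+z\min_{E,F}\big\{\|F\|_{W_1}^2-2\langle EL^T,F\rangle\big\}+o(z)\\
&=4(2k-r)+1-z\max_E\sum_{i,j}\frac{(EL^T)_{ij}^2}{(W_1)_{ij}^2}+o(z).
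\end{aligned}$$

By the choice of $L$, we have $(EL^T)_{tt}=p_t^TUp_t$. Take $(W_1)_{tt}=1$, and let the other entries of $W_1$ equal a sufficiently large constant. By (3.12) and compactness, the last maximum is less than $\sum_t\|p_t\|^4$ for $k<r<2k$. For $r=k$ and $r=2k$ it is at least that sum. Hence $[k,2k]$ is a gap for all large $\lambda$. Its endpoints are selected by the upper bound in Theorem 2.1. $\square$

## 4. Examples

**Example 4.1** (a skipped rank). Let $m=n=3$. Let $W$ have $1/2$ on the diagonal and $1$ elsewhere, and let $A=I+z\mathbf 1$ with $z>0$. The matrix $X=(z+\frac19)\mathbf 1$ shows that $\varepsilon_1\le2/3$.

Let $y$ be a unit vector orthogonal to the columns of a best approximation of rank two, and put $s=y_1+y_2+y_3$. Projecting each column of $A$ onto $y^\perp$ in its weighted norm, and then using the Cauchy–Schwarz inequality, gives
$$\varepsilon_2=\sum_j\frac{(y_j+zs)^2}{1+3y_j^2}\ge\frac{(1+zs^2)^2}{1+3\sum_jy_j^4}.$$
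Since $\varepsilon_2\le2/3$, we have $s\to0$ as $z\to\infty$. Unit vectors with $s=0$ satisfy $\sum_jy_j^4=1/2$, so $\liminf\varepsilon_2\ge2/5$.

For large $z$, therefore, $2\varepsilon_2>\varepsilon_1+\varepsilon_3$. No value of $\tau$ gives a solution of rank two.

**Example 4.2** (a weight with $J(W)<d(W)$). Let $W$ be the $3\times4$ matrix with two columns equal to $(1,2,3)^T$ and two columns of ones. Then $d(W)=2$. The columns of $W$ define only two inner products on $\mathbb R^3$, and any two inner products on a plane have a common orthogonal basis.

First choose such a basis in a plane containing the columns of a best approximation $X$ of rank at most two. It splits $X$ as $Z_1+Z_2$, with ${\rm r}(Z_i)\le1$ and $\langle Z_1,Z_2\rangle_W=0$. Hence
$$2\varepsilon_1\le\|A-Z_1\|_W^2+\|A-Z_2\|_W^2=\varepsilon_0+\varepsilon_2.$$

Next let $\mathcal U$ be a one-dimensional space containing the columns of a best approximation of rank at most one. Choose a common orthogonal basis for the two quotient norms on $\mathbb R^3/\mathcal U$. It gives two planes containing $\mathcal U$ whose approximation errors add up to $\varepsilon_1$. Hence $2\varepsilon_2\le\varepsilon_1=\varepsilon_1+\varepsilon_3$.

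Thus $(\varepsilon_r)$ is convex for every $A$, and $J(W)=1$. The best constant that can replace $148$ in Theorem 2.1 is therefore at least $2$.
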